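# Blind multitask diffusion over networks: the exact cost of an unknown latent subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn related tasks from streaming data can reduce their errors by combining their estimates in a subspace on which the tasks agree. We determine what diffusion adaptation can achieve when neither this subspace nor its dimension is known. We introduce an adapt-then-combine strategy that exchanges only parameter-sized vectors and is stable from every initial condition. For every connected network, every number $s$ of exchange rounds and almost all tasks, its mean-square deviation is given, to first order in the step size, by a minimum over partitions of the agents. For white inputs we prove a matching lower bound. If each task has $r$ node-specific coordinates and the network has vertex connectivity $\kappa$, centralized performance is reached as soon as $s\kappa>r$. On rings, tori and hypercubes, cooperation brings no first-order gain below this threshold. Above it, the strategy also tracks a slowly drifting subspace as accurately, to first order, as any estimator with access to all the data.

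## I. Introduction

Adaptive networks consist of agents that process data streams and share their estimates with their neighbors. In single-task problems, the role of the topology is well understood: for small step sizes, diffusion strategies match a fusion center on every connected network [2]. In multitask problems, the gain depends on how the tasks are related. The relation may be encoded by a regularizer [3] or by a given subspace constraint [5]. Clusters [4] and task graphs [6] can also be inferred from the data.

Chen, Richard and Sayed [1] studied tasks in $\mathbb R^L$ that agree on a latent subspace of dimension $M$ and are free in the other $r=L-M$ directions. Their agents average inside this subspace, which all of them must know. They left its online estimation over the network as an open challenge.

Most work on unknown shared subspaces concerns batch data, starting with [7]. For centralized estimators, minimax rates are now known up to logarithmic or constant factors [8], [9], and [8] also treats an unknown dimension. The decentralized algorithms in [10], [11] address the difficult case of fewer samples than unknowns per task. They use the value of $r$ and a spectral initialization, and they exchange $L\times r$ matrices over several gossip rounds per iteration. These works do not determine the steady-state error of an adaptive network, nor how that error depends on the topology and on the amount of communication.

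This paper answers both questions. Its contributions are the following.

- We give a diffusion strategy that uses neither the subspace nor its dimension, and keeps only the task estimate between iterations. For small step sizes it is globally stable for arbitrary tasks and input covariances.
- With step size $\mu$, noise variance $\sigma^2$ and $N$ agents, its mean-square deviation (MSD) is $\frac{\mu\sigma^2}{2}(L-Mg_s/N)$ to first order, where $g_s$ is an explicit integer determined by the graph, $r$ and $s$. For white inputs, no blind $s$-round strategy (Definition 1) does better, even with unlimited memory and feedback. In particular, $s\kappa>r$ takes the place of connectedness in the single-task theory.
- We prove two bounds that go beyond this class. When $s\kappa>r$, no estimator tracks a slowly drifting subspace better. Moreover, any smooth time-invariant protocol that reproduces the centralized estimates must send $M(r+1)$ numbers per iteration across a cut with enough agents on each side.

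Several tools come from other fields. Fitting affine subspaces to overlapping neighborhoods is the idea of local tangent space alignment [12]. For $s=1$, the rank problem that we meet is that of scene analysis [13] and affine rigidity [14], and [14] proves that $(r+1)$-connectivity gives maximal rank. For general $s$, we combine a theorem of Lovász [15], [16] with random linear network coding [17]. What is new is that this rank determines the optimal MSD, that a globally stable recursion attains it, and its value for every $s$.

Section II formulates the problem. Section III presents the algorithm and the main theorem, and Section IV contains the analysis. Section V gives examples and Section VI concludes.

**Notation.** All quantities are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\varsigma_j(X)$ for the $j$th largest singular value of $X$ (zero if $j>\operatorname{rank}X$), and $x_+=\max(x,0)$. We write $\ell\sim k$ if $\ell\neq k$ is a neighbor of $k$. For a set $\mathcal S$ of agents, $\partial\mathcal S$ is the set of agents outside $\mathcal S$ with a neighbor in $\mathcal S$. The vertex connectivity is $\kappa$ and the largest degree is $d_{\max}$.

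## II. Blind subspace estimation over multitask networks

### A. Tasks with a common latent subspace

Consider a connected undirected network of $N\ge2$ agents. At time $n$, agent $k$ observes a $1\times L$ regressor $x_{k,n}$ and
$$d_k(n)=x_{k,n}w_k^o+\sigma z_k(n),\qquad 0<\sigma\le1. \tag{1}$$

**Assumption 1.** The regressors and noises are mutually independent, with laws that do not depend on $n$. Moreover, $R_k=\mathbb E\,x_{k,n}^\top x_{k,n}>0$, $\mathbb E\|x_{k,n}\|^8<\infty$, and $z_k(n)$ has mean zero, variance one and a finite fourth moment.

Unequal but known noise levels reduce to (1) by rescaling the data of each agent. The model of [1] is
$$w_k^o=\Theta u^o+\Theta_\perp\xi_k^o, \tag{2}$$
where $[\Theta\ \ \Theta_\perp]$ is orthogonal, $\Theta$ has $M\ge1$ columns, and $\xi_k^o\in\mathbb R^r$. Equivalently, the tasks lie on an affine subspace of dimension $r$, which we call an *$r$-flat*. Let $\Xi$ be the $(r+1)\times N$ matrix with columns $\operatorname{col}\{1,\xi_k^o\}$. We take $\Theta$ as large as possible, so that $\Xi$ has rank $r+1$.

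We collect the tasks and their estimates as the columns of $L\times N$ matrices $W^o$ and $W_n$. The network MSD is $\zeta_n=\frac1N\mathbb E\|W_n-W^o\|^2$. With $P_\Theta=\Theta\Theta^\top$, the first strategy of [1] reads
$$\psi_{k,n}=w_{k,n-1}+\mu\,x_{k,n}^\top\big[d_k(n)-x_{k,n}w_{k,n-1}\big], \tag{3}$$
$$w_{k,n}=\psi_{k,n}+\sum_{\ell\sim k}a_{\ell k}P_\Theta(\psi_{\ell,n}-\psi_{k,n}). \tag{4}$$
For doubly stochastic weights, its first-order MSD is $\frac{\mu\sigma^2}{2}(r+M/N)$; see [5]. Non-cooperative LMS has first-order MSD $\frac{\mu\sigma^2}{2}L$.

### B. Blind strategies

We keep the adaptation step (3), collect its outputs in $\Psi_n$, and omit the index $n$ within an iteration. The intermediate estimates are spread in $s\ge1$ rounds. In round $t$, agent $k$ broadcasts an affine combination of the vectors it holds:
$$y_{k,t}=\psi_k+\sum_{\ell\sim k}\sum_{t'<t}a_{\ell k}^{t't}\,(y_{\ell,t'}-\psi_k). \tag{5}$$
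For $s=1$, it simply broadcasts $\psi_k$. Let $Y_k$ be the matrix with columns $y_{\ell,t}-\psi_k$, for $\ell\sim k$ and $t\le s$. Then $Y_k=\Psi C_k$, where $C_k$ depends only on the weights and $\mathbf 1^\top C_k=0$.

A strategy that does not know $\Theta$ must accept every $r$-flat. If $\varsigma_{r+1}(Y_k)=0$, then agent $k$ has seen nothing that contradicts the model. This leads to the following definition.

**Definition 1.** A *blind $s$-round strategy* consists of (3), (5) and a combination step $W_n=F_n(\Psi_1,\dots,\Psi_n)$. The weights in (5) are constants, or fixed differentiable functions of the squared distances between the current intermediate estimates. Each $F_n$ is measurable, is differentiable at $(W^o,\dots,W^o)$, and near this point satisfies
$$\|W_n-\Psi_n\|\le K_n\sum_{i\le n}\sum_k\varsigma_{r+1}(Y_{k,i}) \tag{6}$$
for some finite $K_n$. The strategy may depend on $\mu$, on $r$ and even on $W^o$, but not on $\sigma$.

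The maps $F_n$ may be nonlinear, time-varying and centralized. For $s=1$, consider any smooth rule that computes $w_k$ from the estimates in the neighborhood of $k$ and leaves all configurations on $r$-flats unchanged. It satisfies (6), because the distance from these estimates to a flat configuration is at most a constant times $\varsigma_{r+1}(Y_k)$. The same holds for gradient steps on smooth nonnegative neighborhood regularizers that vanish on $r$-flats, and for finite compositions of such rules.

## III. Solution algorithm and optimal performance

### A. Blind diffusion LMS

Each agent treats as common the directions in which the vectors it holds nearly agree. It then returns the disagreement in those directions to its sources.

> **Algorithm 1: Blind ATC diffusion LMS**
>
> **Parameters:** a step size $\mu$; $\eta=\mu^{3/4}$ and $\theta=\mu^{3/8}$; weights in (5) drawn once from a distribution with a density.
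>
> **Initialization:** arbitrary.
>
> **Algorithm:** at each time, agent $k$ performs (3) and (5). Let $\widehat P_k$ be the spectral projector of $Y_kY_k^\top$ for the eigenvalues in $[0,\theta^2]$. For $t=s,\dots,1$, the agent sends to each neighbor $\ell$ the vector
> $$q_{k\ell,t}=\widehat P_k(y_{\ell,t}-\psi_k)+\sum_{t'>t}a_{\ell k}^{tt'}\sum_{j\sim k}q_{jk,t'}. \tag{7}$$
> It then sets
> $$w_k=\psi_k+\eta\sum_{t\le s}\sum_{\ell\sim k}(q_{k\ell,t}-q_{\ell k,t}). \tag{8}$$

Each link carries $2s$ vectors of length $L$ in each direction. The products with $\widehat P_k$ require only a thin singular value decomposition of $Y_k$. For $s=1$, step (8) becomes
$$w_k=\psi_k+\eta\sum_{\ell\sim k}(\widehat P_k+\widehat P_\ell)(\psi_\ell-\psi_k),$$
which has the form of (4) with locally estimated projectors.

In matrix form, the combination step is
$$W=\Psi-\eta\sum_k\widehat P_kY_kC_k^\top. \tag{9}$$
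To check this, run (5) on an arbitrary matrix $\Psi'$. By (7) and (5),
$$\sum_k\langle\widehat P_kY_k,\Psi'C_k\rangle=\sum_{k,\,\ell\sim k,\,t}\big[\langle q_{k\ell,t},y'_{\ell,t}-\psi'_k\rangle-\langle q_{\ell k,t},y'_{k,t}-\psi'_k\rangle\big].$$
The terms in $y'$ cancel, leaving $\sum\langle q_{\ell k,t}-q_{k\ell,t},\psi'_k\rangle$.

### B. Optimal mean-square deviation

Suppose that in each of $s$ rounds every agent forwards to its neighbors one of the vectors $\psi_j$ that it already has. Let $f_s(\mathcal S)$ be the largest number of indices $j$ for which $\psi_j$ can end up at some agent of $\mathcal S$. Thus $f_1(\mathcal S)=|\mathcal S|+|\partial\mathcal S|$. Define
$$g_s=\min_{\mathcal P}\sum_{\mathcal S\in\mathcal P}\big(f_s(\mathcal S)-r-1\big)_+,\qquad \zeta_s^\star=\frac{\mu\sigma^2}{2}\Big(L-\frac{M g_s}{N}\Big), \tag{10}$$
where $\mathcal P$ ranges over the partitions of the agents.

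**Theorem 1 (Optimal MSD).** Let Assumption 1 and model (2) hold.

(i) For Lebesgue-almost all weights and coordinates $\xi_1^o,\dots,\xi_N^o$, there are $c,\mu_0>0$ such that Algorithm 1 satisfies
$$\limsup_{n\to\infty}\big|\zeta_n/\zeta_s^\star-1\big|\le c\mu^{1/8}$$
for all $\mu\le\mu_0$, all $\sigma\le1$ and every initial condition. If $W_0=W^o$, then $\zeta_n\le(1+c\mu^{1/8})\zeta_s^\star$ for all $n$. The algorithm is a blind $s$-round strategy.

(ii) Let $R_k=I$ for all $k$, and $0<\mu<2$. For all tasks satisfying (2), every blind $s$-round strategy started at $W^o$ satisfies
$$\liminf_{n\to\infty}\ \liminf_{\sigma\to0}\ \zeta_n/\zeta_s^\star\ge1.$$
If $F_n$ is a fixed function of $\Psi_n$, then also $\liminf_{\sigma\to0}\limsup_{n\to\infty}\zeta_n/\zeta_s^\star\ge1$ from every initial condition.

The proof is given in Section IV. The integer $g_s$ counts the independent affine relations among the tasks that the agents are able to test. To make this precise, let $e_k$ be the $k$th unit vector of $\mathbb R^N$, and put
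$$\mathcal U_k=\mathbb Re_k+\operatorname{range}C_k,\qquad \mathcal D_k=\mathcal U_k\cap\ker\Xi=C_k\ker(W^oC_k). \tag{11}$$
Write $\mathcal U(\mathcal S)=\sum_{k\in\mathcal S}\mathcal U_k$ and $\mathcal D=\sum_k\mathcal D_k$.

**Lemma 1.** For all weights and all nonempty $\mathcal S$, we have $\dim\mathcal U(\mathcal S)\le f_s(\mathcal S)$ and $f_s(\mathcal S)\ge\min(N,|\mathcal S|+s\kappa)$. For almost all weights and coordinates $\xi_k^o$, we have $\dim\mathcal D=g_s$.

The lemma is proved in Appendix A. A fusion center corresponds to the complete graph, for which $g_s=N-r-1$ and $\zeta_s^\star$ equals
$$\zeta^{\rm c}=\frac{\mu\sigma^2}{2}\Big(r+\frac{M(r+1)}{N}\Big).$$

**Corollary 1 (Thresholds).** If $s\kappa>r$, or if $r\le1$, then $\zeta_s^\star=\zeta^{\rm c}$. If $s\,d_{\max}\le r$, then $\zeta_s^\star=\frac{\mu\sigma^2}{2}L$.

*Proof.* The partition with one part gives $g_s\le N-r-1$. Let $s\kappa>r$ and take any partition. If some part has $f_s(\mathcal S)=N$, the sum in (10) is at least $N-r-1$. Otherwise, by Lemma 1, each term is at least $|\mathcal S|$ and the sum is at least $N$. This covers $r=0$.

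Let $r=1$. Contracting the $m$ parts of a partition gives a connected graph, so $\sum|\partial\mathcal S|\ge2(m-1)$. The sum in (10) is therefore at least $N-2$.

If $s\,d_{\max}\le r$, the partition into singletons gives $g_s=0$. ∎

## IV. Performance and convergence analyses

In Sections IV-A and IV-B, the weights and $W^o$ are arbitrary unless stated otherwise, so that (2) need not hold. We also let the tasks at time $n$ be $W^o+\Delta_n$, where the process $\{\Delta_n\}$ is independent of the regressors and noises and $\mathbb E\|\Delta_n\|^4\le\delta^4$. Put $\varrho^2=\mu\sigma^2+\delta^2$ and $\lambda=\min_k\lambda_{\min}(R_k)$. The constants $c$, and the meaning of "small $\mu$", depend only on $W^o$, the matrices $C_k$ and the laws in Assumption 1.

Let $V_n=W_n-W^o$ and $E_n=\Psi_n-W^o$. Let $\mathcal H_n$ be the operator that multiplies column $k$ by $x_{k,n}^\top x_{k,n}$, and let $\mathcal H=\mathbb E\mathcal H_n$. The matrix $G_n$ with columns $x_{k,n}^\top z_k(n)$ has mean zero and covariance $\mathcal H$. By (3) and (9),
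$$E_n=V_{n-1}+\mu\Gamma_n,\qquad \Gamma_n=-\mathcal H_n(V_{n-1}-\Delta_n)+\sigma G_n,\qquad V_n=E_n-\eta\mathcal K(E_n). \tag{12}$$
Here $\mathcal K(E)=\sum_k\mathcal R\big((W^o+E)C_k\big)C_k^\top$, and $\mathcal R(Y)$ retains the terms of the singular value decomposition of $Y$ with singular values at most $\theta$.

### A. Mean-square stability

The map $\mathcal R$ is discontinuous, but it obeys bounds that hold for perturbations of every size.

**Lemma 2.** Fix a matrix $X$, and let $P$ and $Q$ be the orthogonal projectors onto $\ker X^\top$ and $\ker X$. There are $c,\theta_0>0$, depending only on $X$, such that for all $0<\theta\le\theta_0$ and all $Z$, the matrix $R=\mathcal R(X+Z)$ satisfies
$$\|R\|\le c\|Z\|,\qquad \langle Z,R\rangle\ge-c\theta\|Z\|^2,$$
$$\|R-PRQ\|\le c\|Z\|^2,\qquad \|P(R-Z)Q\|\le\|Z\|^2/\theta.$$

The proof is in Appendix B. Let $P_k$ and $Q_k$ be the projectors for $X=W^oC_k$. The operator $\mathcal LE=\sum_kP_kEC_kQ_kC_k^\top$ is symmetric and positive semidefinite, with kernel
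$$\mathcal T=\{E:\ P_kEC_kQ_k=0\text{ for all }k\}.$$
Let $\Pi$ be the orthogonal projector onto $\mathcal T$, and $\Pi^\perp=I-\Pi$. Every matrix of the form $P_kRQ_kC_k^\top$ is orthogonal to $\mathcal T$, and $\eta^2\le\eta\theta=\mu^{9/8}$. Lemma 2 with $Z=EC_k$ therefore gives, for small $\mu$ and all $E$,
$$\|E-\eta\mathcal K(E)\|^2\le(1+c\mu^{9/8})\|E\|^2, \tag{13}$$
$$\|\Pi\mathcal K(E)\|\le c\|E\|^2,\qquad\|\mathcal K(E)-\mathcal LE\|\le c\|E\|^2/\theta. \tag{14}$$
By (13), a wrong subspace estimate can enlarge the error only by a factor $1+o(\mu)$, which the adaptation step overcomes.

**Theorem 2 (Global stability).** For small $\mu$ and every $V_0$,
$$\mathbb E\|V_n\|^4\le(1-2\mu\lambda)^n\|V_0\|^4+c\varrho^4.$$
If $\delta=0$, then also $\mathbb E\|V_n\|^2\le(1-2\mu\lambda+c\mu^{9/8})^n\|V_0\|^2+c\mu\sigma^2$.

*Proof.* Write $V=V_{n-1}$, and let $\mathbb E'$ denote expectation given the past data and the process $\{\Delta_n\}$. Then $\mathbb E'\Gamma_n=-\mathcal H(V-\Delta_n)$, and $\mathbb E'\|\Gamma_n\|^p\le c(\|V\|^p+\|\Delta_n\|^p+\sigma^p)$ for $p=2,4$. We insert these facts into
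$$\|V+\mu\Gamma\|^4\le\|V\|^4+4\mu\|V\|^2\langle V,\Gamma\rangle+8\mu^2\|V\|^2\|\Gamma\|^2+3\mu^4\|\Gamma\|^4.$$
Young's inequality, applied to the mixed terms, gives
$$\mathbb E'\|E_n\|^4\le(1-3\mu\lambda)\|V\|^4+c\mu\big(\|\Delta_n\|^4+\mu^2\sigma^4\big). \tag{15}$$
By (13), $\mathbb E\|V_n\|^4\le(1-2\mu\lambda)\mathbb E\|V_{n-1}\|^4+c\mu\varrho^4$, which proves the first claim. For $\delta=0$, we have $\mathbb E'\|E_n\|^2\le(1-2\mu\lambda+c\mu^2)\|V\|^2+c\mu^2\sigma^2$, and (13) gives the second. ∎

### B. Steady-state behavior

We compare the network with a linear recursion that knows $\mathcal T$:
$$\bar V_n=\Pi\big[\bar V_{n-1}-\mu\mathcal H(\bar V_{n-1}-\Delta_n)+\mu\sigma G_n\big],\qquad\bar V_0=0. \tag{16}$$

**Theorem 3 (Steady state).** Let $\epsilon^2=\mu^{1/4}\varrho^2+\mu^{-3/4}\varrho^4$. For small $\mu$ and every $V_0$,
$$\limsup_{n\to\infty}\mathbb E\|V_n-\bar V_n\|^2\le c\epsilon^2.$$
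If $V_0=0$, the bound holds for every $n$.

*Proof.* By Theorem 2 and (15), the fourth moments of $V_{n-1}$ and $E_n$ are at most $c\varrho^4$ for large $n$, and for all $n$ if $V_0=0$.

Consider first $\Pi^\perp V_n$, which vanishes if $\mathcal L=0$. Otherwise, let $\nu$ be the smallest positive eigenvalue of $\mathcal L$. By (14),
$$\|\Pi^\perp V_n\|\le(1-\eta\nu)\|\Pi^\perp E_n\|+c\eta\|E_n\|^2/\theta.$$
Expanding (12) gives $\mathbb E\|\Pi^\perp E_n\|^2\le\mathbb E\|\Pi^\perp V_{n-1}\|^2+c\mu\varrho^2$. By convexity of the square,
$$\mathbb E\|\Pi^\perp V_n\|^2\le(1-\eta\nu)\,\mathbb E\|\Pi^\perp V_{n-1}\|^2+c\mu\varrho^2+c\eta\varrho^4/\theta^2.$$
The last two terms add up to $c\eta\epsilon^2$. Hence $\limsup\mathbb E\|\Pi^\perp V_n\|^2\le c\epsilon^2$.

Next, $U_n=\Pi V_n-\bar V_n$ satisfies
$$U_n=(\Pi-\mu\Pi\mathcal H\Pi)U_{n-1}-\mu\Pi(\mathcal H_n-\mathcal H)(V_{n-1}-\Delta_n)-\mu\Pi\mathcal H\Pi^\perp V_{n-1}-\eta\Pi\mathcal K(E_n).$$
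The transition operator has norm at most $1-\mu\lambda$. The first driving term is a martingale difference with mean square at most $c\mu^2\varrho^2$, so it contributes at most $c\mu\varrho^2$ in mean square. By (14), the other two have root mean square at most $c(\mu\epsilon+\eta\varrho^2)\le c\mu\epsilon$. By Minkowski's inequality, they contribute at most $c\epsilon$ in root mean square.

If $V_0=0$, both recursions start from zero and the bounds hold for all $n$. ∎

**Corollary 2 (Steady-state MSD).** Let $\delta=0$, and let $\Pi_{kk}$ be the diagonal block of $\Pi$ for agent $k$. For large $n$,
$$\mathbb E\|w_{k,n}-w_k^o\|^2=\frac{\mu\sigma^2}{2}\big(\operatorname{trace}\Pi_{kk}+O(\mu^{1/8})\big).$$
If $V_0=0$, the upper bound holds for all $n$.

*Proof.* Take an orthonormal eigenbasis of $\Pi\mathcal H\Pi$ in $\mathcal T$, with eigenvalues $\lambda_i$. The coordinates of $\bar V_n$ are uncorrelated, and their variances increase to $\mu\sigma^2/(2-\mu\lambda_i)$. The limiting covariance is thus $\frac{\mu\sigma^2}{2}(\Pi+O(\mu))$. Apply Theorem 3 with $\epsilon^2\le2\mu^{5/4}\sigma^2$. ∎

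Since $\operatorname{trace}\Pi_{kk}\le L$, no agent loses to non-cooperative LMS to first order, whatever the fixed tasks are.

*Proof of Theorem 1(i).* For almost all coordinates $\xi_k^o$, the rank of $W^oC_k$ is $\min(r,\operatorname{rank}C_k)$ for every $k$. Hence either $\mathcal D_k=\{0\}$ or $P_k=P_\Theta$. Since $\operatorname{range}(C_kQ_k)=\mathcal D_k$, it follows that
$$\mathcal T=\{E:\ \Theta^\top E\omega=0\text{ for all }\omega\in\mathcal D\}. \tag{17}$$
By Lemma 1, $\dim\mathcal T=NL-Mg_s$. Summing Corollary 2 over $k$ gives the MSD.

By (14), the combination step is differentiable at $W^o$. Near $W^o$, the first $\min(r,\operatorname{rank}C_k)$ singular values of $Y_k$ exceed $\theta$. Thus $\|\mathcal R(Y_k)\|\le\sqrt L\,\varsigma_{r+1}(Y_k)$, which gives (6). ∎

### C. Lower bound for blind strategies

We first find errors that no agent can detect. We then show that the noise entering along these directions cannot be removed.

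*Proof of Theorem 1(ii).* Evaluate the weights at $W^o$. Call agent $k$ *full* if $\operatorname{rank}(W^oC_k)=r$, and let $\mathcal D'$ be the sum of the spaces $\mathcal D_k$ over the full agents.

If $\mathcal S$ contains a full agent, then $\Xi$ has rank $r+1$ on $\mathcal U(\mathcal S)$. By Lemma 1, $\mathcal U(\mathcal S)\cap\ker\Xi$ then has dimension at most $f_s(\mathcal S)-r-1$. Summing over the parts of an optimal partition gives $\dim\mathcal D'\le g_s$.

Consider $\Psi=W^o+tE$ for two types of direction.

- If $E=\Theta_\perp X$, all estimates stay on the original flat. Thus $\varsigma_{r+1}(Y_k)=0$, whatever the weights.
- If $E=\vartheta v^\top$, with $\vartheta\in\operatorname{span}\Theta$ and $v\perp\mathcal D'$, the squared distances change by $O(t^2)$. Thus $Y_k=W^oC_k+t\vartheta v^\top C_k+O(t^2)$. For a full agent, $v^\top C_k$ vanishes on $\ker(W^oC_k)$, so the first two terms together have rank at most $r$. For any other agent, their rank is at most $(r-1)+1$. In both cases $\varsigma_{r+1}(Y_k)=O(t^2)$.

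These directions span a space $\mathcal T'$ of dimension $NL-M\dim\mathcal D'\ge NL-Mg_s$. Let $\mathcal A_{n,i}$ be the derivative of $F_n$ with respect to $\Psi_i$ at $(W^o,\dots,W^o)$. By (6) and linearity,
$$\mathcal A_{n,n}E=E,\qquad\mathcal A_{n,i}E=0\quad(i<n),\qquad E\in\mathcal T'. \tag{18}$$

Start at $W^o$ and let $\sigma\to0$. For every realization, $V_n/\sigma$ converges to $\dot V_n$, where $\dot V_0=0$ and
$$\dot E_n=(I-\mu\mathcal H_n)\dot V_{n-1}+\mu G_n,\qquad\dot V_n=\sum_{i\le n}\mathcal A_{n,i}\dot E_i.$$
Let $\{T_j\}$ be an orthonormal basis of $\mathcal T'$. Since $\mathcal H=I$, the random variables $\chi_{ij}=\langle G_i,T_j\rangle$ are orthonormal. By independence, $\mathbb E[\dot E_n\chi_{ij}]$ equals $0$ for $n<i$, equals $\mu T_j$ for $n=i$, and equals $(1-\mu)\mathbb E[\dot V_{n-1}\chi_{ij}]$ for $n>i$. Induction with (18) gives
$$\mathbb E[\dot V_n\chi_{ij}]=\mu(1-\mu)^{n-i}T_j,\qquad n\ge i.$$
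Fatou's lemma and Bessel's inequality now yield
$$\liminf_{\sigma\to0}\frac{\mathbb E\|V_n\|^2}{\sigma^2}\ge\mathbb E\|\dot V_n\|^2\ge\frac{\mu}{2-\mu}\big(1-(1-\mu)^{2n}\big)(NL-Mg_s). \tag{19}$$
This proves the first assertion.

For the second, take any finite $b>\liminf_{\sigma\to0}\limsup_n\sigma^{-2}\mathbb E\|V_n\|^2$. There are $\sigma_j\to0$ and $n_j$ such that $\mathbb E\|V_n\|^2\le b\sigma_j^2$ for $n\ge n_j$. Along a subsequence, $V_{n_j}/\sigma_j$ converges in law to a square-integrable $\dot V_0$, independent of the later data. Then $V_{n_j+n}/\sigma_j$ converges in law to the solution $\dot V_n$ started at $\dot V_0$. The correlations with $\chi_{ij}$ are unchanged, so $b$ is at least the right side of (19) for every $n$. ∎

### D. Bounds beyond blind strategies

In this subsection, (2) holds and $R_k=I$. When $g_s=N-r-1$, the space (17) is
$$\mathcal T^{\rm c}=\{\Theta_\perp X+\Theta Z\Xi:\ X\in\mathbb R^{r\times N},\ Z\in\mathbb R^{M\times(r+1)}\}.$$
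We denote its projector by $\Pi^{\rm c}$. To model a drifting subspace, define for $A=\Theta_\perp X+\Theta Z\Xi$
$$\phi(A)=W^o+A+\Theta Z\operatorname{col}\{0,X\}.$$
If $Z=[z_0\ Z_1]$, the columns of $\phi(A)$ lie on an $r$-flat with direction $\operatorname{range}(\Theta_\perp+\Theta Z_1)$. Let the tasks at time $n$ be $\phi(A_n)$, where $A_n$ is the stationary solution of
$$A_n=(1-\alpha)A_{n-1}+\mu\sigma\Omega_n,\qquad\alpha=\mu^{17/16}.$$
The $\Omega_n$ are standard Gaussian in $\mathcal T^{\rm c}$, independent of each other and of the regressors and noises. The common part, the node-specific parts and the subspace all drift. The weak restoring term keeps the tasks near $W^o$.

**Theorem 4 (Optimal tracking).** Let $g_s=N-r-1$, let the weights and $W^o$ be as in Theorem 1(i), and let the noise be Gaussian with $\sigma$ fixed. As $\mu\to0$, Algorithm 1 satisfies
$$\limsup_{n\to\infty}\tfrac1N\mathbb E\|W_n-\phi(A_n)\|^2=(2+o(1))\zeta^{\rm c}.$$
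For any estimators $\widehat W_n$ computed from all the data in the network up to time $n$, the corresponding limit inferior is at least $(2-o(1))\zeta^{\rm c}$.

*Proof.* We have $\mathbb E\|A_n\|^{2p}=O(\mu^{15p/16})$ for each $p$. With $\Delta_n=\phi(A_n)-W^o$, this gives $\varrho^2=O(\mu^{15/16})$ and $\mathbb E\|\Delta_n-A_n\|^2=O(\mu^{15/8})$. By Theorem 3, $\limsup\mathbb E\|V_n-\bar V_n\|^2=O(\mu^{9/8})$. It remains to study $\widetilde V_n=\bar V_n-A_n$, which satisfies
$$\widetilde V_n=(1-\mu)\big(\widetilde V_{n-1}+\alpha A_{n-1}-\mu\sigma\Omega_n\big)+\mu\Pi^{\rm c}(\Delta_n-A_n)+\mu\sigma\Pi^{\rm c}G_n.$$
The terms in $\alpha A_{n-1}$ and $\Delta_n-A_n$ contribute $O(\mu^{17/32})=o(\sqrt\mu)$ in root mean square. The two independent white terms each contribute $(\frac12+o(1))\mu\sigma^2\dim\mathcal T^{\rm c}$ in mean square. Since $\dim\mathcal T^{\rm c}=Nr+M(r+1)$, the first claim follows.

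For the second, $\Pi^{\rm c}(\widehat W_n-W^o)$ estimates $A_n$ with error at most $\|\widehat W_n-\phi(A_n)\|+\|\Delta_n-A_n\|$. It therefore suffices to bound the error in estimating $A_n$.

The Fisher information of the data about $(A_1,\dots,A_n)$ is block diagonal, with blocks $\sigma^{-2}\phi'(A_i)^\top\phi'(A_i)$. Its mean is at most $\tau^{-1}I$, where $\tau=(1-o(1))\sigma^2$. By the Bayesian Cramér–Rao inequality [19], the error second-moment matrix is at least $(\Sigma^{-1}+\tau^{-1}I)^{-1}$, where $\Sigma$ is the covariance of $(A_1,\dots,A_n)$.

This matrix is the posterior covariance when the $A_i$ are observed in white Gaussian noise of variance $\tau$. Its last diagonal block is therefore the Kalman error covariance. That block converges to $pI$, where $p>0$ solves
$$(1-\alpha)^2p^2+\big[\mu^2\sigma^2+\tau(2\alpha-\alpha^2)\big]p=\tau\mu^2\sigma^2.$$
Since $\alpha=o(\mu)$, we obtain $p=(1+o(1))\mu\sigma^2$. ∎

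Finally, we return to fixed tasks and allow arbitrary messages, such as subspace estimates. Split the agents into $\mathcal S$ and $\bar{\mathcal S}$, so that the corresponding column blocks of $\Xi$ both have rank $r+1$. After (3), let the combination step be
$$(W_{\mathcal S,n},h_n)=\Phi(\Psi_{\mathcal S,n},h_{n-1},m_n),\qquad(W_{\bar{\mathcal S},n},\bar h_n,m_n)=\bar\Phi(\Psi_n,\bar h_{n-1}).$$
Here $h_n$ and $\bar h_n$ are finite-dimensional memories, and $m_n\in\mathbb R^b$ is everything that $\mathcal S$ receives. The maps do not depend on $\sigma$. The system starts at an equilibrium with $W=\Psi=W^o$, at which they are differentiable.

**Theorem 5 (Communication across a cut).** Let $0<\mu<2$, and let $\bar V_n$ be given by (16) with $\Pi=\Pi^{\rm c}$ and $\Delta_n=0$. If $b<M(r+1)$, then
$$\liminf_{n\to\infty}\ \liminf_{\sigma\to0}\ \sigma^{-2}\,\mathbb E\|V_n-\bar V_n\|^2\ge c_0\mu,$$
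where $c_0>0$ depends only on $\Xi$ and $\mathcal S$.

*Proof.* Linearize as in Section IV-C. The operators $J_j:T\mapsto\mathbb E[\dot V_{i+j}\langle G_i,T\rangle]$ form the impulse response of the linearized system with $\mathcal H_n$ replaced by $I$. By Fatou's lemma and Bessel's inequality, the left side is at least $\sum_{j\ge0}\|J_j-\mu(1-\mu)^j\Pi^{\rm c}\|^2$. We may assume that this sum is finite, so that $J(z)=\sum_jJ_jz^j$ converges for complex $|z|<1$.

An impulse in $\bar{\mathcal S}$ affects $\mathcal S$ only through $m_n$. The block of $J(z)$ from $\bar{\mathcal S}$ to $\mathcal S$ is thus a product of formal power series with inner dimension $b$. Its minors of order $b+1$ vanish, so its rank is at most $b$.

The same block of $\Pi^{\rm c}$ is $E\mapsto P_\Theta E\,\Xi_{\bar{\mathcal S}}^\top(\Xi\Xi^\top)^{-1}\Xi_{\mathcal S}$, which has rank $M(r+1)$. Let $\varsigma$ be its smallest nonzero singular value. The Eckart–Young theorem, followed by Parseval's identity on circles of radius tending to one, bounds the sum from below by $\varsigma^2\mu/(2-\mu)$. ∎

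Suppose that exactly $\kappa\le r+1$ links cross the cut, and take $s=\lceil(r+1)/\kappa\rceil$. By Theorem 3, Algorithm 1 follows $\bar V_n$ within $O(\mu^{5/4}\sigma^2)$ in mean square. It sends $2s\kappa L\le4(r+1)L$ numbers into $\mathcal S$, which is within a factor $4L/M$ of the minimum for protocols of the above form.

## V. Examples

### A. Regular networks and bottlenecks

Rings, tori and hypercubes have $\kappa=d_{\max}$. By Corollary 1, cooperation on these networks gives either the whole centralized gain or nothing. On a two-dimensional torus with $s=1$, it gives the whole gain for $r\le3$ and nothing for $r\ge4$, whatever $N$ and $L$ are.

Intermediate values also occur. Arrange $m\ge3$ cliques, each with at least $r+1\ge2$ agents, in a ring. Join consecutive cliques by one link, with all endpoints distinct, and take $s=1$. Two parts that meet the same clique can be merged without increasing (10), since their closed neighborhoods share at least $r+1$ agents. We may thus assume that the parts are unions of cliques. Each proper union has $|\partial\mathcal S|\ge2$, with equality for a single clique. Therefore
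$$g_1=N-\max\{r+1,\ m(r-1)\}.$$

### B. Target localization

In [1], $100$ agents localize collinear targets in $\mathbb R^3$, and the direction of the line is given. Take one target per agent, in generic position on the line, so that $L=3$, $M=2$ and $r=1$. In units of $\mu\sigma^2/2$, the first-order MSD is $3$ without cooperation and $1.02$ when the direction is known. Algorithm 1 with $s=1$ achieves $1.04$ on every connected network, without being told that the targets are collinear.

## VI. Conclusion and perspectives

We determined the first-order performance of multitask diffusion when the common latent subspace is unknown, and gave a globally stable strategy that attains it. Connectedness no longer guarantees centralized performance. The gain is set by the number $g_s$ of affine relations that the agents can test.

The results have definite limits. The constants in the upper bounds depend on the tasks, through the nonzero singular values of $W^oC_k$ and the gap $\nu$. The lower bounds assume white inputs, and those of Theorems 1 and 5 do not cover exchange schedules that vary from one iteration to the next. Bounds that are uniform in the network size, and singular input covariances, are natural next questions.

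## Appendix A: Proof of Lemma 1

*Cuts.* For a chain $\mathcal S\subseteq\mathcal S_s\subseteq\dots\subseteq\mathcal S_0$, consider
$$|\mathcal S_0|+\sum_{t=1}^s|\partial\mathcal S_t\setminus\mathcal S_{t-1}|. \tag{20}$$
Build a flow network with nodes $(k,t)$, $0\le t\le s$, and broadcast nodes $(k,t)'$, $1\le t\le s$. Arcs of capacity one go from the source to $(k,0)$ and from $(k,t-1)$ to $(k,t)'$. Arcs of infinite capacity go from $(k,t-1)$ to $(k,t)$, from $(k,t)'$ to $(\ell,t)$ for $\ell\sim k$, and from $(k,s)$ to the sink for $k\in\mathcal S$.

An integral flow gives a forwarding schedule. In a finite cut, the sets $\mathcal S_t=\{k:(k,t)\text{ is on the sink side}\}$ form a chain, and the capacity is at least (20). By the max-flow min-cut theorem, $f_s(\mathcal S)$ is at least the minimum of (20).

Now allow each broadcast to be any linear combination of the vectors held. Every vector held has the form $\Psi b$, and $\mathcal U_k$ is spanned by the coefficient vectors $b$ at agent $k$. The coefficient vectors in $\mathcal S_t$ after round $t$ are spanned by those in $\mathcal S_{t-1}$ after round $t-1$, together with one vector from each agent of $\partial\mathcal S_t\setminus\mathcal S_{t-1}$. Hence $\dim\mathcal U(\mathcal S)$ is at most (20), and thus at most $f_s(\mathcal S)$.

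Optimal forwarding gives equality. A polynomial matrix has its maximal rank almost everywhere. Therefore $\dim\mathcal U(\mathcal S)=f_s(\mathcal S)$ for all $\mathcal S$, for almost all such linear weights.

If $\mathcal S_t\cup\partial\mathcal S_t$ is the whole network for some $t\ge1$, then (20) is at least $|\mathcal S_0|+N-|\mathcal S_{t-1}|\ge N$. Otherwise $|\partial\mathcal S_t|\ge\kappa$ for all $t\ge1$, and the $t$th summand is at least $\kappa-|\mathcal S_{t-1}|+|\mathcal S_t|$. In that case (20) is at least $|\mathcal S|+s\kappa$.

*Generic sections.* We use the following theorem of Lovász [15], proved in full in [16]. If finitely many subspaces $\mathcal F_k\subseteq\mathbb R^N$ are nonzero, then for almost every $h\in\mathbb R^N$,
$$\dim\sum_k(\mathcal F_k\cap h^\perp)=\min_{\mathcal P}\sum_{\mathcal S\in\mathcal P}\big(\dim\mathcal F(\mathcal S)-1\big),$$
where $\mathcal F(\mathcal S)=\sum_{k\in\mathcal S}\mathcal F_k$. It implies that, for arbitrary subspaces and almost every $p\times N$ matrix $X$,
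$$\dim\sum_k(\mathcal F_k\cap\ker X)=\min_{\mathcal P}\sum_{\mathcal S\in\mathcal P}\big(\dim\mathcal F(\mathcal S)-p\big)_+. \tag{21}$$
This extension also appears in [16], and we include the short deduction. The inequality $\le$ holds because $\mathcal F(\mathcal S)\cap\ker X$ has dimension $(\dim\mathcal F(\mathcal S)-p)_+$.

For the reverse inequality we use induction, the case $p=0$ being clear. Put $\mathcal F'_k=\mathcal F_k\cap\ker X$, and add a row $h^\top$ to $X$. Indices with $\dim\mathcal F_k\le p$ form singleton parts of cost zero. For the other indices, Lovász's theorem gives a partition for which the new dimension is $\sum(\dim\mathcal F'(\mathcal S)-1)$. By induction, each $\mathcal S$ splits into parts $\mathcal S'$ with $\dim\mathcal F'(\mathcal S)=\sum(\dim\mathcal F(\mathcal S')-p)$, every term being at least one. Subtracting one from every term proves the inequality for $p+1$.

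*Normalization.* By the above, $\dim\mathcal D=g_s$ for almost all linear weights and almost all $(r+1)\times N$ matrices $\Xi$. We must impose that the combinations are affine and that the first row of $\Xi$ is $\mathbf 1^\top$. Let $B_k$ collect the coefficient vectors at agent $k$. Then
$$\dim\mathcal D=\operatorname{rank}\begin{bmatrix}B_1\ \cdots\ B_N\\ \operatorname{diag}\{\Xi B_1,\dots,\Xi B_N\}\end{bmatrix}-\sum_k\operatorname{rank}(\Xi B_k). \tag{22}$$
Choose unrestricted parameters for which $\dim\mathcal D=g_s$, all ranks in (22) are maximal, and the first row $h^\top$ of $\Xi$ satisfies $h^\top b\ne0$ for every coefficient vector $b$. Almost every choice has these properties.

Replace each $b$ by $\operatorname{diag}(h)\,b/(h^\top b)$, and $\Xi$ by $\Xi\operatorname{diag}(h)^{-1}$. The vectors $e_k$ are unchanged, and the first row of $\Xi$ becomes $\mathbf 1^\top$. The entries of each new $b$ sum to one, so all combinations become affine. The ranks in (22) are unchanged. They thus attain their maxima within the restricted family, and hence do so almost everywhere in it. By (22), $\dim\mathcal D=g_s$ almost everywhere. ∎

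## Appendix B: Proof of Lemma 2

Put $Y=X+Z$. Let $\widehat P$ and $\widehat Q$ be the spectral projectors of $YY^\top$ and $Y^\top Y$ for $[0,\theta^2]$. Then $R=\widehat PY=Y\widehat Q=\widehat PR\widehat Q$ and $\varsigma_1(R)\le\theta$. We write $X^+$ for the pseudoinverse of $X$.

Since $I-\widehat P=Y(Y-R)^+$ and $PY=PZ$, we have $\|P(I-\widehat P)\|\le\|Z\|/\theta$. Since $XQ=0$, we have $P(Z-R)Q=P(I-\widehat P)ZQ$. This proves the fourth inequality. The other three are immediate if $X=0$.

Otherwise, let $\gamma$ be the smallest nonzero singular value of $X$, and take $\theta_0=\gamma/2$. We follow Wedin's argument [18]. Put $\beta_1=\|\widehat P(I-P)\|$ and $\beta_2=\|(I-Q)\widehat Q\|$. From $I-P=XX^+$ and $X^+=(I-Q)X^+$,
$$\widehat P(I-P)=R\,\widehat Q(I-Q)X^+-\widehat PZX^+.$$
Hence $\gamma\beta_1\le\theta\beta_2+\|Z\|$. Transposing gives $\gamma\beta_2\le\theta\beta_1+\|Z\|$. Therefore $\beta_1,\beta_2\le2\|Z\|/\gamma$.

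The first inequality follows from $R=\widehat P(I-P)X+\widehat PZ$. The third follows from the first and the identity
$$R-PRQ=(I-P)\widehat PR+PR\widehat Q(I-Q).$$
Finally, $\langle Z,R\rangle=\|R\|^2-\langle\widehat PX\widehat Q,R\rangle$. The matrix $\widehat PX\widehat Q=\widehat P(I-P)X(I-Q)\widehat Q$ has nuclear norm at most $\beta_1\beta_2\,\varsigma_1(X)$. Since $\varsigma_1(R)\le\theta$, the second inequality follows. ∎
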